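# Gradient Noise Makes Parameter-Based Exploration Polynomial in Finite Markov Decision Processes

Claude

*Autonomous unpublished manuscript*

**Abstract**

PGPE (policy gradients with parameter-based exploration) learns by perturbing the parameters of a deterministic policy, and its gradient estimators are usually ranked by variance. In this paper, we rank them by learning time and find that the order can be reversed by an exponential factor. We first consider PGPE with one episode per update, no baseline, returns randomly rounded to $\pm1$, and a soft bound on the parameters. We prove that it reaches a near-optimal policy in polynomially many episodes in every finite Markov decision process with an exploratory initial distribution. No gradient domination is assumed. We then give a three-state problem on which the same iteration needs exponentially many updates if it uses the variance-optimal baseline or the exact gradient.

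## 1 Introduction

*Policy search* methods for reinforcement learning adjust the parameters of a policy directly from sampled returns. REINFORCE [15] obtains a gradient estimate by randomizing each action. PGPE [12] and the closely related evolution strategies [11] instead draw a parameter vector once per episode and then act deterministically.

Zhao, Hachiya, Niu and Sugiyama [17] showed that the variance of the PGPE estimator stays bounded as the trajectory grows, and they derived the baseline that minimizes it. Their motivation was fast learning that does not depend on a good initial policy. A variance bound alone does not establish this. Later analyses give convergence to stationary points [13], or to global optima under an assumed *gradient domination* inequality [10]. With finitely many actions, however, the PGPE objective has a wide plateau for every deterministic policy. Its gradient can be exponentially small at a very poor policy, so these analyses give no polynomial bound on the time to find a good one.

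More is known for action-based exploration. With an exploratory initial distribution, natural and suitably regularized policy gradients converge in polynomial time [1], while the plain softmax gradient can need exponential time [6]. For natural gradients, the baseline affects which policy is reached, and the minimum-variance baseline is not always best [3, 8].

The goal of this paper is to determine whether PGPE solves finite Markov decision processes (MDPs) in polynomial time, and what part the variance plays. We first prove that it does when returns are rounded to $\pm1$. For win/lose tasks, this is the ordinary PGPE estimator. We then prove that lowering the variance can destroy the guarantee, with the step size, the initial point and the expected update all unchanged. The noise of PGPE persists on a plateau and carries the parameters across it, and the optimal baseline can remove exactly this noise. To our knowledge, these are the first polynomial global guarantee for PGPE with deterministic policies in general finite MDPs, and the first exponential separation between unbiased estimators of its gradient.

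Several ideas in the proofs come from earlier work. Wheeler and Narendra [14] used single-state improvements to prove asymptotic optimality of learning automata. Zhang, Liang and Charikar [16] bounded hitting times of Langevin dynamics on smoothed losses. Time-averaged entropy dissipation was used for sampling in [2], and we combine it with a path argument in the style of [4]. The Langevin analyses inject Gaussian noise and can shrink the step size at a fixed temperature. In PGPE the step size is itself the temperature, and the steps are skewed, much like the proposals of [7]. We therefore analyze the discrete chain directly.

## 2 Parameter-Based Exploration for Finite MDPs

In this section, we fix the setting and the algorithms.

### 2.1 Problem Formulation

Consider an MDP with finite state set $\mathcal S$, finite action set $\mathcal A$ with $|\mathcal A|\ge2$, initial distribution $P_I$, rewards in $[-1,1]$, and discount factor $0<\gamma<1$. A trajectory of length $T$ with rewards $r_1,\dots,r_T$ has normalized return

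$$R=(1-\gamma)\sum_{j=1}^T\gamma^{j-1}r_j\in[-1,1].$$

For a deterministic policy $\pi:\mathcal S\to\mathcal A$, let $V(\pi)$ be the expected return. Let $V_\infty(\pi)$ be the same quantity for $T=\infty$, and let $V^*=\max_\pi V_\infty(\pi)$.

We write $\pi^{s\to a}$ for $\pi$ with its action at $s$ replaced by $a$, and define

$$\mathrm{Gain}(\pi)=\max_{s,a}V(\pi^{s\to a})-V(\pi)\ge0 .$$

### 2.2 Review of the PGPE Algorithm

Let $d=|\mathcal S||\mathcal A|$. A parameter $\theta\in\mathbb R^d$ defines the policy $\pi_\theta(s)=\arg\max_a\theta_{s,a}$. PGPE draws $\theta=\eta+z$ with $z\sim\mathcal N(0,I)$. The exploration deviation is held fixed, and rescaling lets us take it to be one. The objective is

$$J(\eta)=\mathbb E\,V(\pi_{\eta+z}).$$

From $N$ episodes and a baseline $b$, the gradient is estimated without bias by

$$\hat g=\frac1N\sum_{k=1}^N(R^k-b)z^k. \tag{1}$$

As in [17], variance means the trace of the covariance matrix. It is at most $d/N$ for $b=0$, and it is minimized by the *optimal baseline* $b^*=\mathbb E[R\|z\|^2]/d$.

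### 2.3 PGPE with Rounded Returns

The *rounded estimator* uses one episode and no baseline:

$$\hat g=Yz,\qquad Y=\pm1\ \text{ with probability }(1\pm R)/2. \tag{2}$$

It is unbiased and has variance $d-\|\nabla J\|^2$, so it nearly attains the upper bound above. If the outcome of an episode is already $\pm1$, it is (1) with $N=1$ and $b=0$.

We use every estimator in the same iteration,

$$\eta_{t+1}=W(\eta_t+\varepsilon\hat g_t), \tag{3}$$

where $\varepsilon$ is the step size and $W$ is a soft wall around the cube $[-B,B]^d$. To define it, fix a smooth convex function $\psi$ with $\psi=0$ on $(-\infty,0]$ and $\psi'=1$ on $[1,\infty)$, and put

$$\Psi(x)=\sum_{i=1}^d\psi\Big(\frac{|x_i|-B}{\sqrt B}\Big),\qquad W(x)=x-\frac{\varepsilon^2}2\nabla\Psi(x).$$

Inside the cube, $W$ is the identity and action probabilities can fall below $e^{-B^2}$. The wall therefore gives no useful floor on exploration. We write $\pi_t$ for the policy run in iteration $t$.

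## 3 Convergence with Rounded Returns

In this section, we bound the learning time of (2) and (3). All proofs are in the Appendix.

First, we give a result that uses no Markov structure.

**Theorem 1.** *There is an absolute constant $C$ such that the following holds for every function $V:\mathcal A^{\mathcal S}\to[-1,1]$. Let $\varepsilon\le(2d)^{-C}$, $B=\varepsilon^{-1/8}$ and $\|\eta_0\|_\infty\le B$. Then PGPE with rounded returns satisfies*

$$\frac1n\sum_{t=1}^n\mathbb E\,\mathrm{Gain}(\pi_t)\le\varepsilon^{1/20}\qquad\text{for all }n\ge\varepsilon^{-4}.$$

Every plateau is nearly stationary for $J$. The theorem says that PGPE spends its time only on plateaus from which no change of a single action helps appreciably. Since $V$ is arbitrary, this also applies to partially observable problems, with $\mathcal S$ read as the set of observations.

Next, we specialize to MDPs.

**Theorem 2.** *Suppose that $P_I(s)\ge\mu>0$ for all $s$. Given $0<\delta<1$, let $\delta'=(1-\gamma)\mu\delta/3$, and choose*

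$$\gamma^T\le\delta',\qquad \varepsilon=\min\big\{(2d)^{-C},\ \delta'^{\,20},\ \|\eta_0\|_\infty^{-8}\big\},\qquad B=\varepsilon^{-1/8}.$$

*Then PGPE with rounded returns satisfies*

$$\frac1n\sum_{t=1}^n\mathbb E\big[V^*-V_\infty(\pi_t)\big]\le\delta\qquad\text{for all }n\ge\varepsilon^{-4}.$$

The number of episodes is thus polynomial in $|\mathcal S|$, $|\mathcal A|$, $1/(1-\gamma)$, $1/\mu$, $1/\delta$ and $\|\eta_0\|_\infty$. The last dependence expresses robustness to the initial policy, which may give an optimal action probability below $e^{-\|\eta_0\|_\infty^2}$. The bound concerns the policies actually executed, so it includes the cost of exploration.

The theorems also cover a rank-based form of *symmetric sampling* on win/lose tasks. Run both $\eta+z$ and $\eta-z$, move by $\varepsilon z$ toward the better outcome, and break ties with a fair coin. This gives the same transition density as (2), namely Eq. (4) in the Appendix.

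## 4 Effect of Variance Reduction

In this section, we show that the noise is responsible for Theorem 2.

### 4.1 A Three-State Problem

Let there be $A$ actions, including a *safe* action $0$ and a distinguished action $*$. Let $\gamma=1/2$, $T\ge2$ and $P_I=(1/2,\ 1/A,\ 1/2-1/A)$. Rewards and transitions are deterministic:

| State | Action | Reward | Next state |
|---|---|---|---|
| 1 | $0$ | $0$ | 3 |
| 1 | $*$ | $1/4$ | 2 |
| 1 | any other | $-1/4$ | 3 |
| 2 | $0$ | $0$ | 3 |
| 2 | any other | $-1$ | 3 |
| 3 | any | $0$ | 3 |

An optimal policy takes $*$ in state 1 and $0$ in state 2, and $V^*=1/16$.

### 4.2 Lower Bound for the Optimal Baseline

**Theorem 3.** *Let $A$ be sufficiently large. Run (3) on this problem from $\eta_0=0$, with $\varepsilon\le1$, and with either $B\ge2A^{1/4}$ or no wall. Let $\hat g$ be one of the following:*

1. *the exact gradient;*
2. *the estimator (1) with $b=b^*$ or $b=0$, where $\varepsilon/N\le A^{-7}$.*

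*Then, with probability at least $1-1/A$,*

$$J(\eta_t)\le V^*-\frac1{20}\qquad\text{for all }t\le e^{\sqrt A/10}.$$

We may take $C\ge7$, so the parameters of Theorem 2 satisfy these conditions with $N=1$. With identical parameters, the rounded estimator solves the problem in time polynomial in $A$, while the optimal baseline and the exact gradient need exponential time. The case $b=0$ shows that rounding cannot simply be omitted from Theorem 2.

The mechanism is related to the softmax plateaus of [9]. Action $*$ looks bad until state 2 has been learned. By then the safe action dominates state 1, and the many bad actions keep pushing its score upward. The all-safe policy has a constant return, so the estimation noise dies out as this policy takes over.

### 4.3 Comparison with REINFORCE

Li et al. [6] constructed MDPs with a uniform initial distribution on which softmax policy gradient with exact gradients needs $|\mathcal S|^{2^{\Omega(1/(1-\gamma))}}$ iterations. That method is the large-batch limit of REINFORCE. Theorem 2 gives a polynomial bound for those same MDPs.

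The two score functions behave differently near a deterministic policy. The mean square of the softmax score tends to zero there, so the noise of REINFORCE vanishes with it. The score of PGPE is $z$, whose distribution never changes.

## 5 Conclusions

We analyzed PGPE in finite MDPs in terms of learning time. An unbiased estimator of nearly maximal variance finds a near-optimal policy in polynomial time, whereas the optimal baseline and the exact gradient can need exponential time. Variance alone is therefore not a sufficient criterion for choosing a PGPE estimator.

The degree of our polynomial is large and has not been optimized, and algorithms designed for tabular problems are much faster. Theorem 3 does not cover large stochastic steps. It remains open whether Theorem 1 extends to learned exploration deviations, or to unrounded returns that stay away from the baseline. In both cases the noise level varies with the parameters, and our entropy argument does not apply.

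## Appendix

We begin with notation and basic facts. Let $\varphi$ be the standard Gaussian density and $\Phi$ the one-dimensional distribution function. Write $V(\theta)=V(\pi_\theta)$, $g=\nabla J$ and $H=\nabla^2J$. Norms are Euclidean or Frobenius unless marked, and $\Delta$ is the Laplacian.

The derivative $\nabla^kJ$ is the expectation of $V(\eta+z)$ times the $k$-th Hermite tensor. Hence

$$\|\nabla^kJ\|\le\sqrt{k!},\qquad \|H\|_{\rm op}\le\mathbb E|z_1^2-1|\le1 .$$

Given $\eta$, the point $x=\eta+\varepsilon Yz$ has density

$$q(\eta+\varepsilon u\mid\eta)=\varepsilon^{-d}\varphi(u)\Big(1+\frac{V(\eta+u)-V(\eta-u)}2\Big). \tag{4}$$

For a coordinate $i=(s,a)$, let $Z=\max_{a'\ne a}\theta_{s,a'}$, and let $\pi_-$ be the sampled policy when $a$ is disallowed at $s$. Integrating over $z_i$ first gives

$$g_i=\mathbb E\big[\varphi(\eta_i-Z)\,\big(V(\pi_-^{s\to a})-V(\pi_-)\big)\big]. \tag{5}$$

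Suppose $\eta_i$ lies $\Gamma>0$ below the largest coordinate of its state. Split according to whether the noise of that largest coordinate exceeds $-\Gamma/2$. This gives the first of the following relations, and invariance under a common shift gives the second:

$$|g_i|\le2e^{-\Gamma^2/8},\qquad\sum_ag_{s,a}=0. \tag{6}$$

## A Proof of Theorem 1

We write $\tilde O(X)$ for a quantity bounded in absolute value by $(d\log(1/\varepsilon))^cX$, with $c$ an absolute constant. We take $C$ large enough that $\tilde O(\varepsilon^p)\le\varepsilon^{p'}$ for each of the finitely many pairs $p'<p$ used below. The first three derivatives of $\Psi$ are $\tilde O(1)$, and $W$ is a diffeomorphism.

Put

$$L=8\sqrt{\log(1/\varepsilon)},\qquad\kappa=\varepsilon^{1/3},\qquad U=\frac{2J}\varepsilon-\Psi,\qquad m=e^U .$$

Let $x_t=\eta_t+\varepsilon Y_tz_t$, so that $\eta_{t+1}=W(x_t)$. Let $\langle X_t\rangle=n^{-1}\sum_{t=1}^n\mathbb EX_t$. Call a point *steep* if $\|g\|>\kappa/2$ there, and *flat* otherwise.

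We show that steep points are rare, and that on flat points the density of $\eta_t$ is locally proportional to $m$. A plateau with an improving switch is joined to a steep point by a segment along which $m$ hardly decreases, so such plateaus must be rare too.

### A.1 Steep Points Are Rare

**Lemma 1.** *At both $\eta_t$ and $x_t$, we have $\langle\|g\|^2\rangle=\tilde O(\varepsilon^2)$ and $\langle\|H\|^2\rangle=\tilde O(\varepsilon)$. Moreover,*

$$\langle\mathbf 1\{\|\eta_t\|_\infty>B+\sqrt B\}\rangle=\tilde O(B^{-1/2}).$$

*Proof.* The function $\mathbb EV(\eta+\tau z)$ is unchanged when $\eta$ and $\tau$ are scaled together, and its $\tau$-derivative at $\tau=1$ is $\Delta J$. Thus $\Delta J=-\eta^\top g$. By (6), in $\eta^\top g$ we may measure each coordinate from the largest one in its state. Coordinates more than $L$ below it contribute at most $2dL\varepsilon^8$ in total. Hence

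$$|\Delta J|=|\eta^\top g|\le L\sqrt d\,\|g\|+\varepsilon. \tag{7}$$

Because $Y^2=1$, the increment $\eta_{t+1}-\eta_t$ has conditional mean $\varepsilon g+\tilde O(\varepsilon^2)$, second moment matrix $\varepsilon^2I+\tilde O(\varepsilon^3)$, and third absolute moment $\tilde O(\varepsilon^3)$.

Let $F=J+\|g\|^2/4$. Then $\nabla F=g+Hg/2$, so $g^\top\nabla F\ge\|g\|^2/2$. By (7),

$$\Delta F=\Delta J+\tfrac12\|H\|^2+\tfrac12g^\top\nabla\Delta J=\tfrac12\|H\|^2+\tilde O(\|g\|+\varepsilon).$$

Taylor's theorem gives

$$\begin{aligned}\mathbb E[F(\eta_{t+1})\mid\eta_t]-F(\eta_t)&\ge\frac\varepsilon2\|g\|^2+\frac{\varepsilon^2}4\|H\|^2-\tilde O(\varepsilon^2\|g\|+\varepsilon^3)\\&\ge\frac\varepsilon4\|g\|^2+\frac{\varepsilon^2}4\|H\|^2-\tilde O(\varepsilon^3).\end{aligned}$$

Since $|F|\le2$ and $n\ge\varepsilon^{-4}$, summation proves the first two bounds at $\eta_t$, over any $n$ consecutive iterations. They transfer to $x_t$ because $\|x_t-\eta_t\|=\varepsilon\|z_t\|$ and both $g$ and $H$ are Lipschitz.

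For the last bound,

$$\mathbb E\|\eta_{t+1}\|^2-\mathbb E\|\eta_t\|^2\le2\varepsilon\,\mathbb E[\eta_t^\top g(\eta_t)]+2d\varepsilon^2-\varepsilon^2\,\mathbb E[x_t^\top\nabla\Psi(x_t)].$$

Sum over $0\le t<n$ and use (7). The average of $\mathbb E[x_t^\top\nabla\Psi(x_t)]$ is then $\tilde O(1)$. The quantity $x^\top\nabla\Psi(x)$ is nonnegative, and it is at least $\sqrt B$ when $\|x\|_\infty>B+\sqrt B$. Finally, $\|\eta_{t+1}\|_\infty\le\|x_t\|_\infty$. □

By Markov's inequality, the average probability that $\eta_t$ or $x_t$ is steep is

$$\tilde O(\varepsilon^2/\kappa^2)=\tilde O(\varepsilon^{4/3}). \tag{8}$$

### A.2 Approximate Invariance of $m$

For a function $\lambda\ge0$, let $(\lambda Q)(x)=\int\lambda(\eta)q(x\mid\eta)\,d\eta$. Define

$$\Lambda=-\frac{\varepsilon^2}2\big(\Delta\Psi+\nabla\Psi^\top\nabla U\big),\qquad\rho=\|g\|+\varepsilon,\qquad\mathcal E=\rho^3+\varepsilon\rho\|H\|.$$

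Note that $\Lambda=\tilde O(\varepsilon)$ everywhere.

**Lemma 2.** *For every $x$, $(1Q)(x)=1+\tilde O(\varepsilon)$. If $\|g(x)\|\le2\kappa$, then*

$$\log\frac{(mQ)(x)}{m(x)}\le\Lambda(x)+\tilde O(\mathcal E(x)).$$

*Proof.* Fix $\theta$ and $Y=y$, and change variables from $\eta$ to $x=\eta+\varepsilon y(\theta-\eta)$. With $u=\theta-x$, we have $\theta-\eta=u/(1-\varepsilon y)$ and $d\eta=(1-\varepsilon y)^{-d}dx$. Therefore

$$\frac{(mQ)(x)}{m(x)}=\frac12\sum_{y=\pm1}\mathbb E_u\Big[(1+yV(x+u))\,e^{E_y(u)}\Big], \tag{9}$$

where $u$ is standard Gaussian and

$$E_y(u)=-d\log(1-\varepsilon y)-\frac{\|u\|^2}2\Big(\frac1{(1-\varepsilon y)^2}-1\Big)+U\Big(x-\frac{\varepsilon yu}{1-\varepsilon y}\Big)-U(x).$$

The same formula with $U$ replaced by zero gives the first claim.

For the second claim, evaluate all derivatives at $x$ and put $v=\varepsilon\nabla U=2g-\varepsilon\nabla\Psi$. Then $\|v\|=\tilde O(\rho)$ and $\|v\|\sqrt d\le1$. Also,

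$$|E_y(u)|\le2\|v\|\|u\|+O(\varepsilon)(d+\|u\|^2),$$

so $\mathbb Ee^{2|E_y|}=O(1)$. The same bound holds for $U(x+\varepsilon u)-U(x)$. We may thus expand the exponentials, letting the remainders contain fixed polynomials in $\|u\|$.

Undoing the rescaling of $u$ shows that the part of (9) without $V$ equals $\mathbb E\exp(U(x+\varepsilon u)-U(x))$. The exponent is

$$v^\top u+\varepsilon u^\top Hu-\frac{\varepsilon^2}2u^\top\nabla^2\Psi\,u+\frac{\varepsilon^2}3\nabla^3J[u,u,u]+\tilde O(\varepsilon^3).$$

It is $\tilde O(\rho)$, and its square is $(v^\top u)^2+\tilde O(\mathcal E)$. This part of (9) is therefore

$$1+\varepsilon\Delta J-\frac{\varepsilon^2}2\Delta\Psi+\frac{\|v\|^2}2+\tilde O(\mathcal E). \tag{10}$$

For the part with $V$, separate the terms that are odd and even in $y$. We have $E_y=-yP_1+P_2+\tilde O(\mathcal E)$, where

$$\begin{aligned}P_1&=\varepsilon(\|u\|^2-d)+v^\top u+\frac{\varepsilon^2}3\nabla^3J[u,u,u],\\P_2&=\frac{\varepsilon^2}2(d-3\|u\|^2)-\varepsilon v^\top u+\varepsilon u^\top Hu-\frac{\varepsilon^2}2u^\top\nabla^2\Psi\,u .\end{aligned}$$

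Here $P_1=\tilde O(\rho)$ and $P_2=\tilde O(\varepsilon\rho+\varepsilon\|H\|)$. It follows that $(e^{E_1}-e^{E_{-1}})/2=-P_1+\tilde O(\mathcal E)$. By the Hermite formulas for the derivatives of $J$, this part of (9) equals

$$-\varepsilon\Delta J-v^\top g-\frac{\varepsilon^2}3\big(\|\nabla^3J\|^2+3g^\top\nabla\Delta J\big)+\tilde O(\mathcal E). \tag{11}$$

Add (10) and (11). The terms in $\Delta J$ cancel, the term in $\|\nabla^3J\|^2$ is nonpositive, and $\varepsilon^2g^\top\nabla\Delta J=\tilde O(\mathcal E)$. Moreover,

$$\frac{\|v\|^2}2-v^\top g=-\frac{\varepsilon^2}2\nabla U^\top\nabla\Psi.$$

The ratio is thus at most $1+\Lambda+\tilde O(\mathcal E)$, and taking logarithms finishes the proof. □

### A.3 Entropy Dissipation

For $t\ge1$, let $f_t$ be the density of $\eta_t$, and let $w_t=\sqrt{f_t/m}$. For a coordinate $i$, let $e_i$ be the unit vector, put $\xi_i=\varepsilon e_i/10$, and define

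$$k_{t,i}(\eta)=\mathbf 1\{\eta\text{ flat}\}\,m(\eta)\big(w_t(\eta)-w_t(\eta+\xi_i)\big)^2 .$$

**Lemma 3.** *For every $i$, $\big\langle\int k_{t,i}\big\rangle=\tilde O(\varepsilon^{7/3})$.*

*Proof.* Let $\mathcal F(f)=\int f\,(U-\log f)$. All densities below are bounded and have finite second moments, so $\mathcal F$ is finite on them. Jensen's inequality gives $\mathcal F\le\log\int m=\tilde O(1/\varepsilon)$. Eq. (4) gives $\mathcal F(f_1)\ge-\tilde O(1/\varepsilon)$.

Fix $t$ and drop it from the notation. Let $\tilde f=fQ$ be the density of $x$. For $\lambda\in\{m,1\}$, let $D_\lambda(x)\ge0$ be the Kullback–Leibler divergence of the first of these densities in $\eta$ from the second:

$$\frac{f(\eta)q(x\mid\eta)}{\tilde f(x)},\qquad\frac{\lambda(\eta)q(x\mid\eta)}{(\lambda Q)(x)} .$$

The difference $\mathcal F(\tilde f)-\mathcal F(f)$ is the mean of $U(x)-U(\eta)+\log f(\eta)-\log\tilde f(x)$. The conditional mean of this variable given $x$ equals each of

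$$D_m(x)-\log\frac{(mQ)(x)}{m(x)},\qquad D_1(x)+\mathbb E[U(x)-U(\eta)\mid x]-\log(1Q)(x).$$

Let $\chi=\min\{1,(2-\|g\|/\kappa)_+\}$, and weight the two expressions by $\chi(x)$ and $1-\chi(x)$.

Applying $W$ then changes $\mathcal F$ by

$$\mathbb E\big[U(W(x))-U(x)+\log\det\nabla W(x)\big]=\mathbb E\Lambda(x)+\tilde O(\varepsilon^3).$$

Put $\mathcal D_t=\mathbb E[\chi(x)D_m(x)]$. Lemma 2 yields

$$\begin{aligned}\mathcal F(f_{t+1})-\mathcal F(f_t)\ge{}&\mathcal D_t+\mathbb E\big[(1-\chi(x))(U(x)-U(\eta))\big]\\&-\tilde O\big(\mathbb E[\chi(x)\mathcal E(x)]+\varepsilon\Pr(x\text{ steep})+\varepsilon^3\big).\end{aligned} \tag{12}$$

To bound the middle term, write $1-\chi(x)=(1-\chi(\eta))+(\chi(\eta)-\chi(x))$.

- The first piece vanishes unless $\eta$ is steep, and $\mathbb E[U(x)-U(\eta)\mid\eta]=2\|g(\eta)\|^2+\tilde O(\varepsilon)$.
- For the second piece, the event $\|z\|>\sqrt d+L$ has probability at most $\varepsilon^{32}$ and contributes $\tilde O(\varepsilon^3)$. Outside this event, the piece vanishes unless $\kappa/2<\|g(\eta)\|<3\kappa$. In that range, $\chi(\eta)-\chi(x)=\tilde O(\varepsilon/\kappa)$ and $U(x)-U(\eta)=\tilde O(\kappa)$.

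The middle term is therefore at least $-\tilde O(\varepsilon\Pr(\eta\text{ steep})+\varepsilon^3)$. By Lemma 1 and the Cauchy–Schwarz inequality,

$$\langle\chi\mathcal E\rangle\le3\kappa\langle\rho^2\rangle+\varepsilon\langle\rho^2\rangle^{1/2}\langle\|H\|^2\rangle^{1/2}=\tilde O(\varepsilon^{7/3}).$$

Summing (12) and using (8), we obtain $\langle\mathcal D_t\rangle=\tilde O(\varepsilon^{7/3})$.

It remains to compare $\int k_{t,i}$ with $\mathcal D_t$. Let $\tilde w=\sqrt{\tilde f/(mQ)}$. Since $\mathrm{KL}(p\|p')\ge\int(\sqrt p-\sqrt{p'})^2$,

$$\mathcal D_t\ge\iint\chi(x)\,q(x\mid\eta)\,m(\eta)\big(w(\eta)-\tilde w(x)\big)^2d\eta\,dx. \tag{13}$$

Compare $q(x\mid\eta)$ and $q(x\mid\eta+\xi_i)$ at $x=\eta+\varepsilon u$. In (4), the two arguments of $V$ move along $e_i$ by distances $(1-\varepsilon)/10$ and $(1+\varepsilon)/10$. On each line parallel to $e_i$, the function $V$ has at most one jump. The bracket in (4) is thus unchanged outside a set of Gaussian measure at most $0.2/\sqrt{2\pi}$. The two Gaussian factors have total variation distance at most $0.1/\sqrt{2\pi}$. As the bracket is at most 2,

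$$\int\min\{q(x\mid\eta),q(x\mid\eta+\xi_i)\}\,dx\ge1-\frac{0.6}{\sqrt{2\pi}}>\frac34 .$$

If $\eta$ is flat, then $\chi(x)=1$ whenever $\|x-\eta\|\le\kappa/2$. Inserting $\chi(x)$ therefore leaves this integral at least $1/2$. Also, $m(\eta)\le2m(\eta+\xi_i)$. Integrate

$$(w(\eta)-w(\eta+\xi_i))^2\le2(w(\eta)-\tilde w(x))^2+2(w(\eta+\xi_i)-\tilde w(x))^2$$

against $m(\eta)\chi(x)$ times the minimum above, over flat $\eta$ and all $x$. By (13), $\int k_{t,i}\le12\mathcal D_t$. □

### A.4 Comparison along Segments

Let $K=\lceil40B/\varepsilon\rceil$, and define

$$\mathrm{Err}_{t,i}(\eta)=\sum_{j=0}^K\big(f_t\mathbf 1_{\rm steep}+Kk_{t,i}\big)(\eta+j\xi_i).$$

By (8) and Lemma 3,

$$\Big\langle\int\mathrm{Err}_{t,i}\Big\rangle=\tilde O(K\varepsilon^{4/3}+K^2\varepsilon^{7/3})=\tilde O(\varepsilon^{1/12}). \tag{14}$$

**Lemma 4.** *Suppose that $l\le K$ and $U(\eta+j\xi_i)\ge U(\eta)-3$ for $0\le j\le l$. Then*

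$$f_t(\eta)\le2e^3\big(f_t(\eta+l\xi_i)+\mathrm{Err}_{t,i}(\eta)\big).$$

*If one of these $l+1$ points is steep, the first term on the right may be omitted.*

*Proof.* Let $l'$ index the first steep point, or let $l'=l$ if there is none. By the Cauchy–Schwarz inequality,

$$w_t(\eta)^2\le2w_t(\eta+l'\xi_i)^2+2K\sum_{j<l'}\big(w_t(\eta+j\xi_i)-w_t(\eta+(j+1)\xi_i)\big)^2 .$$

Multiply by $m(\eta)$, which is at most $e^3m(\eta+j\xi_i)$ for every $j\le l'$. □

### A.5 Completion of the Proof

Call an action a *contender* at $s$ if its coordinate in $\eta$ is within $L$ of the largest one at $s$. Any other action is sampled with probability at most $e^{-L^2/4}=\varepsilon^{16}$.

Let $V_{s,a}=\mathbb EV(\pi_\theta^{s\to a})$. This quantity does not depend on the coordinates of state $s$. Raising $\eta_{s,a}$ only transfers probability from other actions to $a$. Hence, if $V_{s,a}\ge V_{s,a'}$ for every contender $a'$, then

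$$J(\eta+re_{s,a})\ge J(\eta)-2d\varepsilon^{16}\ge J(\eta)-\varepsilon\qquad(r\ge0). \tag{15}$$

**States with several contenders are rare.** For $i=(s,a)$, let $\mathcal B_i$ be the set of $\eta$ for which $s$ has at least two contenders and $a$ is a contender with the largest $V_{s,a}$. On $\mathcal B_i$,

$$\Big|\eta_{s,a}-\max_{a'\ne a}\eta_{s,a'}\Big|\le L .$$

Choose a multiple $r_0\in[3L,4L]$ of $\varepsilon/10$. The sets $\mathcal B_i+jr_0e_i$ for $1\le j\le\sqrt B/r_0$ are disjoint. A shift of length at most $\sqrt B$ raises $\Psi$ by at most 1. By (15), Lemma 4 therefore applies to each of these shifts. Integrating over $\mathcal B_i$ and averaging over $j$ gives

$$\Pr(\eta_t\in\mathcal B_i)\le O(L/\sqrt B)+2e^3\int\mathrm{Err}_{t,i}. \tag{16}$$

**Plateaus with an improving switch are rare.** For $i=(s,a)$, let $\mathcal C_i$ be the set of $\eta$ such that:

- every state has exactly one contender, and these contenders form a policy $\pi$;
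- $\|\eta\|_\infty\le B+\sqrt B$;
- $V(\pi^{s\to a})-V(\pi)\ge\varepsilon^{1/4}$.

On this set, $V_{s,a}-V_{s,\pi(s)}\ge\varepsilon^{1/4}-4d\varepsilon^{16}>0$, so (15) holds. Raise $\eta_i$ in steps of $\varepsilon/10$ until it is within one step below $\eta_{s,\pi(s)}$. This takes at most $K$ steps and raises $\Psi$ by at most $\psi(1)\le1$.

Apply (5) at the endpoint. With probability at least $1-d\varepsilon^{16}$, we have $\pi_-=\pi$ and $Z=\theta_{s,\pi(s)}$. The $\mathcal N(0,2)$ density exceeds $0.28$ near zero, so at the endpoint

$$g_i\ge0.28\,\varepsilon^{1/4}-2d\varepsilon^{16}>\kappa/2 .$$

The endpoint is steep, and Lemma 4 gives

$$\Pr(\eta_t\in\mathcal C_i)\le2e^3\int\mathrm{Err}_{t,i}. \tag{17}$$

Combine Lemma 1, (14), (16) and (17), and sum over $i$. Except with average probability $\tilde O(\varepsilon^{1/16})$, each state has one contender and the resulting policy has gain below $\varepsilon^{1/4}$. In that case $\pi_t$ equals this policy with probability at least $1-d\varepsilon^{16}$. The gain never exceeds 2, so

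$$\langle\mathrm{Gain}(\pi_t)\rangle=\tilde O(\varepsilon^{1/16})\le\varepsilon^{1/20}.\qquad\square$$

## B Proof of Theorem 2

Let $v^\pi(s)$ and $v^\pi(s,a)$ be the normalized infinite-horizon state and action values of $\pi$. Let $c\ge0$ be the largest advantage $v^\pi(s,a)-v^\pi(s)$, attained at $(s,a)$.

The Bellman optimality operator maps $v^\pi$ to at most $v^\pi+c$. Iterating it gives $V^*-V_\infty(\pi)\le c/(1-\gamma)$.

The Bellman operator of $\pi^{s\to a}$ maps $v^\pi$ to $v^\pi+c\mathbf 1_s$. By monotonicity, $v^{\pi^{s\to a}}\ge v^\pi+c\mathbf 1_s$, so the switch raises $V_\infty$ by at least $\mu c$.

Since $|V-V_\infty|\le\gamma^T$, we conclude that

$$V^*-V_\infty(\pi)\le\frac{\mathrm{Gain}(\pi)+2\gamma^T}{(1-\gamma)\mu}.$$

Averaging and applying Theorem 1 completes the proof. □

## C Proof of Theorem 3

Let $G=A^{1/4}$, and let $\lesssim$ and $\gtrsim$ hide absolute constants. We analyze the iteration without the wall and check at the end that the wall is never reached.

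### C.1 Gaussian Facts

Let $p(\eta)=\Pr(\eta+z\in\mathcal K)\in(0,1)$. By the Neyman–Pearson lemma, $\Phi^{-1}(p)$ is 1-Lipschitz in $\eta$. The usual Gaussian tail estimates give

$$p(1-p)\lesssim\varphi(\Phi^{-1}(p))\lesssim p\sqrt{\log(e/p)}.$$

Thus

$$\|\nabla p\|\lesssim p\sqrt{\log(e/p)}. \tag{18}$$

In particular, $\sqrt{\log(e/p)}$ is $O(1)$-Lipschitz. If $p\ge e^{-G^2}$, moving $\eta$ by $O(1/G)$ changes $p$ by at most a constant factor.

When $\mathcal K$ is convex, $\Phi^{-1}(p)$ is concave in $\eta$ by Ehrhard's inequality [5]. This applies to the probability $p$ that coordinate $i$ is the largest in its state. A union bound shows that $\Phi^{-1}(p)\ge(1-o(1))\eta_i/\sqrt2$ as $\eta_i\to\infty$. By concavity, its slope in $\eta_i$ is at least $1/\sqrt2$ everywhere. Hence

$$\partial_ip\gtrsim p(1-p). \tag{19}$$

### C.2 Drift and Stopping Time

Call the actions other than $0$ and $*$ in state 1 *bad*, and likewise those other than $0$ in state 2. Use the indices $0$ and $*$ for the two named coordinates of state 1, and $\circ$ for the safe coordinate of state 2. Let $p_0,p_*,p_\circ$ be the corresponding action probabilities. Then

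$$J=\frac{p_0-1+2p_*p_\circ}{16}-\frac{1-p_\circ}{2A}\le\frac{p_*}8. \tag{20}$$

An action probability decreases in every other coordinate of its state, and its partial derivatives sum to zero. Therefore

$$g_0\ge\frac{\partial_0p_0-2p_\circ\partial_*p_*}{16},\qquad g_*\le\frac{p_\circ\partial_*p_*}8,\qquad g_\circ=\Big(\frac{p_*}8+\frac1{2A}\Big)\partial_\circ p_\circ. \tag{21}$$

Bad coordinates have nonpositive gradient, and those of state 3 have zero gradient.

Write $\eta_t=\bar\eta_t+M_t$, where $\bar\eta_t=\varepsilon\sum_{j<t}g(\eta_j)$ and $M_t$ is a martingale. Let $\bar p$ be the probability, computed at $\bar\eta_t$, that the safe action beats all bad actions in state 1. Let $\sigma$ be the first time at which one of the following fails:

- **(a)** $\|M_t\|\le1/A$.
- **(b)** $\bar\eta_0<G$ and $\bar\eta_\circ<G$.
- **(c)** $\bar\eta_*\le1/(2G)$.
- **(d)** $\bar\eta_\circ\le1/(2G)$ or $\bar p\ge1/2$.

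In (b)–(d) and below, the subscripts $0,*,\circ$ denote coordinates at the current time.

### C.3 Estimates before Time $\sigma$

We argue by induction on $t<\sigma$. The induction hypothesis is that $g_0\ge0$ at all earlier times, so that $\bar\eta_0\ge0$.

Within each state, the coordinates of $\bar\eta$ sum to zero. The bad ones are nonpositive and have sum at least $-(G+1)$. At most $2G(G+1)$ of them lie below $-1/(2G)$. Thus each of states 1 and 2 has at least $A/2$ bad coordinates $j$ with $\eta_j\ge-1/G$. In both states, the safe coordinate lies in $[-1/G,G+1/A]$, and all others are at most $1/G$.

Comparing with equal coordinates, using monotonicity and the consequence of (18), gives $p_0,p_\circ\gtrsim1/A$. Comparing the safe action with one of these bad actions gives

$$1-p_0\ge\Phi\big(-(G+1)/\sqrt2\big)\ge e^{-G^2/2}. \tag{22}$$

Take any of these bad actions $j$ in state 1. If $\eta_*\le\eta_j$, then $p_*\le p_j$. Otherwise, exchanging $\eta_*$ and $\eta_j$ exchanges their probabilities and moves $\eta$ by at most $3/G$. In both cases $p_*\lesssim p_j+e^{-G^2}$. Summing over $j$ and using (22) and (18), we obtain

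$$p_*\lesssim\frac{1-p_0}A,\qquad\partial_*p_*\lesssim\frac GA(1-p_0). \tag{23}$$

If $\bar\eta_\circ\le1/(2G)$, the same exchange argument in state 2 gives $p_\circ\lesssim1/A$ and $\partial_\circ p_\circ\lesssim G/A$. Also,

$$|p_0-\bar p|\le p_*+\|M_t\|\lesssim1/A.$$

Either alternative in (d) therefore implies $p_\circ\lesssim p_0$. By (19) and (23), $p_\circ\partial_*p_*\lesssim(G/A)\partial_0p_0$. Substituting in (21) yields

$$g_0\gtrsim\partial_0p_0\gtrsim p_0(1-p_0),\qquad g_*\le O(G/A)\,g_0. \tag{24}$$

This closes the induction. It also shows that $\bar\eta_0$ and $\bar p$ are nondecreasing through time $\sigma$.

### C.4 Only (a) or (b) Can Fail

Since $\varepsilon\|g\|\le1$, both safe coordinates of $\bar\eta$ are at most $G+1$ through time $\sigma$. Summing (24) gives $\bar\eta_*\le O(G^2/A)<1/(2G)$. Thus (c) holds at time $\sigma$.

Suppose that $\bar p<1/2$ at time $\sigma$. The same then holds at all earlier times. At those times $p_0\le2/3$ and $\bar\eta_\circ\le1/(2G)$, so $g_0\gtrsim1/A$ and

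$$g_\circ\lesssim G/A^2\lesssim(G/A)g_0.$$

Summing gives $\bar\eta_\circ\le O(G^2/A)<1/(2G)$. Thus (d) also holds at time $\sigma$.

### C.5 The Total Noise Is Small

For exact gradients, $M_t=0$. Otherwise, note that $R=0$ when the safe action is sampled in both states 1 and 2. Put $P=(1-p_0)+(1-p_\circ)$. By (22) and $d=3A$,

$$\mathbb E[R^2\|z\|^2]\le10dP+\mathbb E\big[\|z\|^2\mathbf 1\{\|z\|^2>10d\}\big]\lesssim AP .$$

The variance of (1) is thus $O(AP/N)$ for $b=0$. By optimality, the same bound holds for $b=b^*$.

From (19), (21), (24) and $p_0,p_\circ\gtrsim1/A$, we have $P\lesssim Ag_0+A^2g_\circ$. Consequently, on every sample path,

$$\varepsilon\sum_{t<\sigma}P(\eta_t)\lesssim A^2G.$$

Doob's inequality for the stopped martingale gives

$$\Pr\Big(\sup_{t\le\sigma}\|M_t\|>\frac1A\Big)\lesssim A^2\cdot\frac\varepsilon N\cdot A^3G\le A^{-7/4}.$$

For large $A$, condition (a) therefore holds through time $\sigma$ with probability at least $1-1/A$.

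### C.6 Completion of the Proof

On this event, either $\sigma=\infty$ or a safe coordinate of $\bar\eta$ reaches $G$. That coordinate is nondecreasing and has increments at most one. It must therefore travel a distance of at least two while its value is at least $G-3$.

During that period, all other actions of its state lie at least $G-4$ below it. By (6), its gradient is at most $2Ae^{-(G-4)^2/8}$. Hence

$$\sigma\ge\frac{e^{(G-4)^2/8}}A>e^{\sqrt A/10}$$

for large $A$. For all $t<\sigma$, (20) and (23) give $J(\eta_t)\le O(1/A)\le1/16-1/20$.

Finally, the signs and zero sums of the coordinates of $\bar\eta$ imply that $\|\eta_t\|_\infty\le G+3\le B$ through time $\sigma$ on this event. The iteration with the wall therefore coincides with the one we analyzed. □
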